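\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{condi}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Fj}{\textnormal{F}_j}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Optimal Size Bounds for High-Dimensional Random Forests Inference without Sample Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The self-normalized feature-residual correlation test (FACT) of Chi, Fan and Lv turns two random forests into a p-value and an e-value for the conditional significance of a feature. Its size guarantee requires an independent training sample, has a remainder that decays only logarithmically, and covers only e-values below $\sqrt{\log n}$. In this paper, we find the exact order of the worst-case error. If the forests have mean squared errors $B_1$ and $B_2$, the null tail probability at threshold $t$ differs from the Gaussian one by at most a constant times
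\[
\frac{n^{-1/2}+\sqrt{nB_1B_2}}{1+t}+B_1+B_2+\frac1n .
\]
The bound holds for every sample size and dimension, and it covers out-of-bag and in-sample predictions with no stability assumption. The resulting Berry--Esseen rate is optimal for all $B_1$ and $B_2$. When $B_1B_2\ge n^{-2}$, the bound is also optimal at each threshold $1\le t\le n^{1/5}$, and we identify, up to a constant factor, the least truncation that makes FACT a valid e-value. The main tool is an anti-concentration inequality for inner products of adaptively perturbed random vectors.
\end{abstract}

\textit{Running title}: Optimal size bounds for FACT

\section{Introduction}\label{sec:intro}

Random forests \citep{breiman} predict well in many problems with a large number of dependent features, and their users often want to know which features matter. The classical importance scores can favor a feature merely because it is correlated with a relevant one \citep{strobl}. Formal tests address this difficulty \citep{mentch}, provided that their type I error stays close to the nominal level. How close it stays depends on the accuracy of the forests, and the precise form of this dependence is our subject.

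The generalised covariance measure (GCM) of \citet{shah} regresses both the response and the feature under test on the remaining features, and then studentizes the sum of the $n$ products of residuals. \citet{fact} built the FACT framework on this statistic. They use forests for the two regressions, keep the inference sample small relative to the training sample, and convert each p-value $P$ into the e-value $(P\vee\epsilon)^{-1/2}-1$. Write $B_1,B_2$ for the mean squared errors of the forests, and put
\[
\beta=\sqrt{nB_1B_2},\qquad \bar B=B_1\vee B_2,\qquad \Lambda=-\log(B_1B_2).
\]
Their main result, Theorem 1 there, bounds the excess size at a fixed threshold by a multiple of $n^{-1/4}\log n+\bar B^{1/4}+\beta\Lambda+\Lambda^{-1}$. It also states that the e-value is valid for large $n$ if $\epsilon=1/\log n$ and $\bar B\sqrt n(\log n)^2\to0$.

That theorem leaves three questions open. First, its remainder is at least of order $1/\log n$ when the forests converge at polynomial rates, and no lower bound accompanies it. Second, it needs an independent training sample, whereas the recommended implementation uses out-of-bag (OOB) predictions. Third, the e-value that it covers never exceeds $\sqrt{\log n}-1$, so a rejection at level $0.05$ requires $\log n\ge441$. The power analysis of \citet{fact} takes $\epsilon=0$ instead, and one would like to know how small $\epsilon$ can be.

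Other work answers parts of these questions. \citet[Theorem 6]{shah} allow the regressions to reuse the inference sample and prove asymptotic normality when $\beta+\bar B\to0$, but give no rate. \citet{cns} prove a finite-sample Gaussian approximation for general cross-fitted debiased estimators. \citet{qiu} gives Berry--Esseen-type bounds, with and without cross-fitting, for randomized trials, where one of the two regressions is known. \citet{csa} remove sample splitting from debiased estimation under stability conditions on the learners. As for e-values, \citet{chugg} and \citet{mcr} construct ones that are valid asymptotically, and \citet{reyero} bound the inflation of model-X e-values when the whole conditional law of the feature is estimated. Table~\ref{tab:rates} lists the closest results. We know of no earlier sharp rate for the GCM with two estimated regressions.

\begin{table}[t]
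\centering\small
\begin{tabular}{lccl}
\toprule
 & Data reuse & Studentized & Error at a fixed threshold\\
\midrule
\citet{shah} & yes & yes & $o(1)$\\
\citet{fact} & no & yes & $n^{-1/4}\log n+\bar B^{1/4}+\beta\Lambda+\Lambda^{-1}$\\
\citet{cns} & no & no & $n^{-1/2}+\bar B^{1/3}+\beta$\\
Theorems~\ref{thm:upper}--\ref{thm:lower} & yes & yes & $n^{-1/2}+\bar B+\beta$\\
\bottomrule
\end{tabular}
\caption{Orders of Gaussian approximation bounds. The third row comes from optimizing the free parameter in the bound for bounded fits, and there $B_1,B_2$ must bound the errors conditionally on the training data. The second and fourth rows need only averages over the training data.}\label{tab:rates}
\end{table}

We answer the three questions under weaker assumptions than those of \citet{fact}. Theorem~\ref{thm:upper} gives the last row of Table~\ref{tab:rates}, with a gain of $1/(1+t)$ in the terms $n^{-1/2}$ and $\beta$, for independent, OOB and in-sample fits alike. It also shows that $\epsilon$ may be polynomially small. Theorem~\ref{thm:lower} supplies matching lower bounds. For example, if $B_1=B_2=n^{-3/4}$, the guaranteed size error drops from order $1/\log n$ to order $n^{-1/4}$, and the ceiling on the e-value rises from $\sqrt{\log n}$ to order $n^{1/8}(\log n)^{1/4}$. Neither order can be improved.

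With an independent training sample, the residual products are conditionally i.i.d., and the theory of Student's statistic applies \citep{bg}. With data reuse, they are not. Concentration inequalities for nonlinear statistics \citep{cs07} then call for leave-one-out stability, which a bound on the mean squared error does not provide. We start instead from the observation of \citet{shah} that, under the null, each fit is conditionally independent of the noise in the other regression. Our new ingredient is Lemma~\ref{lem:anti}, which bounds the probability that an inner product falls in an interval whose length depends on both vectors. Its proof combines the Fourier method of \citet{esseen} with the Cauchy--Schwarz symmetrization of \citet{gotze}. Related inequalities for point probabilities on the discrete cube are due to \citet{rao}.

Section~\ref{sec:rf} describes the model and the assumptions on the forests, and Section~\ref{sec:fact} recalls the test. Section~\ref{sec:theory} states the upper bounds, the lower bounds, and a consequence for multiple testing. The proofs are collected in the Supplementary Material.

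\section{High-dimensional random forests with data reuse}\label{sec:rf}

Let $(\boldsymbol X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, be i.i.d., with $n\ge2$. We call these observations the inference fold. Let $\mathcal X_0$ be a random element, independent of the fold, that holds everything else: the other folds, any separate training sample, and the random seeds of the forests. Fix a feature $j$ and measurable transformations $g_1,g_2$, and let $Z_i$ be $\boldsymbol X_i$ without its $j$th coordinate. Define
\begin{align*}
m_1(Z_i)&=\E\{g_1(Y_i)\mid Z_i\}, & \zeta_i&=g_1(Y_i)-m_1(Z_i),\\
m_2(Z_i)&=\E\{g_2(X_{ij})\mid Z_i\}, & \xi_i&=g_2(X_{ij})-m_2(Z_i),
\end{align*}
and the $\sigma$-fields
\[
\mathcal G=\sigma(\mathcal X_0,Z_1,\dots,Z_n),\quad
\mathcal F_1=\mathcal G\vee\sigma(Y_1,\dots,Y_n),\quad
\mathcal F_2=\mathcal G\vee\sigma(X_{1j},\dots,X_{nj}).
\]
The forests return predictions $\widehat Y_i$ of $m_1(Z_i)$ and $\widehat X_i$ of $m_2(Z_i)$. Throughout, $B_1,B_2\in[0,1]$.

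\begin{condi}\label{c1}
Each $\widehat Y_i$ is $\mathcal F_1$-measurable, and $n^{-1}\sum_{i=1}^n\E\{m_1(Z_i)-\widehat Y_i\}^2\le B_1$.
\end{condi}

\begin{condi}\label{c2}
Each $\widehat X_i$ is $\mathcal F_2$-measurable, and $n^{-1}\sum_{i=1}^n\E\{m_2(Z_i)-\widehat X_i\}^2\le B_2$.
\end{condi}

The measurability requirements say that, within the fold, the first forest does not see feature $j$ and the second does not see the response. They hold for sample splitting, cross-fitting, OOB prediction and in-sample prediction, even if each forest is tuned by its own cross-validation. For forests trained on $\mathcal X_0$ alone, Conditions~\ref{c1}--\ref{c2} reduce to Conditions 1--2 of \citet{fact}. For OOB predictions, the $i$th summand is the ordinary prediction risk of the forest formed by the trees that omit observation $i$. Polynomial bounds on the risk of high-dimensional forests can be found in \citet{cvfl}. The dimension $p$ and the training sample size enter our results only through $B_1$ and $B_2$.

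\section{FACT for random forests inference}\label{sec:fact}

Feature $j$ is called null if $X_{ij}$ and $Y_i$ are conditionally independent given $Z_i$. Put $d_i=\{g_1(Y_i)-\widehat Y_i\}\{g_2(X_{ij})-\widehat X_i\}$ and $\bar d=n^{-1}\sum_i d_i$. On one fold, the statistic, p-value and e-value of \citet{fact} are
\begin{equation}\label{eq:fact}
\Fj=\frac{\sum_{i=1}^n d_i}{\{\sum_{i=1}^n(d_i-\bar d)^2\}^{1/2}},\qquad
P_j=2\Phi(-|\Fj|),\qquad e_j=(P_j\vee\epsilon)^{-1/2}-1 .
\end{equation}
Here $\Phi$ is the standard Gaussian distribution function and $\epsilon\in[0,1]$ is the truncation level. We set $0/0=0$, and $x/0=\pm\infty$ according to the sign of $x\neq0$. As in the theory of \citet{fact}, the data are not standardized beforehand.

The final statistic $\textnormal{FACT}_j$ is the average of the $e_j$ over $K$ folds and $L$ pairs of transformations. It is a valid e-value if its null expectation is at most one, and then the test that rejects when $\textnormal{FACT}_j\ge1/\alpha$ has level $\alpha$. Averaging preserves validity under any dependence, so it is enough to study one fold and one pair. Accordingly, $n$ always denotes the size of a fold.

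\section{Sharp nonasymptotic theory of FACT}\label{sec:theory}

With $\beta=\sqrt{nB_1B_2}$ as before, let $\rho=n^{-1/2}+\beta$ and
\begin{equation}\label{eq:rates}
\Delta(t)=\frac{\rho}{1+t}+B_1+B_2+\frac1n,\qquad
\epsilon_*=\frac{\rho}{\sqrt{\log(3+1/\rho)}}+B_1+B_2 .
\end{equation}

\subsection{Upper bounds under the null hypothesis}

We need one assumption on the noise.

\begin{condi}\label{c3}
For some $D\ge1$, both $\E(\zeta_1^2\mid Z_1)$ and $\E(\xi_1^2\mid Z_1)$ lie in $[1/D,D]$ almost surely, and $\E(\zeta_1\xi_1)^4\le D$.
\end{condi}

Condition 3 of \citet{fact} implies this one for a suitable $D$. It asks in addition that $g_2$ be bounded, which we do not need.

\begin{theorem}\label{thm:upper}
Let feature $j$ be null and let Conditions~\ref{c1}--\ref{c3} hold. There are constants $C,C'$, depending only on $D$, such that the following statements hold for every $n\ge2$.

\textnormal{(a)} For all $t\ge0$,
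\begin{equation}\label{eq:main}
|\PP(\Fj>t)-\Phi(-t)|+|\PP(\Fj<-t)-\Phi(-t)|\le C\Delta(t).
\end{equation}

\textnormal{(b)} For all $0<\epsilon\le1$,
\begin{equation}\label{eq:evalue}
\big|\E(e_j)-(1-\sqrt\epsilon)\big|\le\frac{C}{\sqrt\epsilon}\left\{\frac{\rho}{\sqrt{\log(3/\epsilon)}}+B_1+B_2+\frac1n\right\}.
\end{equation}
In particular, $\E(e_j)\le1$ whenever $\epsilon\ge C'\epsilon_*$. If these hypotheses hold for each fold and each pair of transformations, then $\E(\textnormal{FACT}_j)\le1$ for any $K$ and $L$.
\end{theorem}

Part (a) is a two-sided approximation, and it improves as $t$ grows, whereas the bound of \citet{fact} is one-sided and increases linearly in $t$. The errors of the forests enter as $B_1+B_2$, although they move the statistic itself by amounts of order $\sqrt{B_1}+\sqrt{B_2}$.

Part (b) contains the earlier validity statement, because $\bar B\sqrt n(\log n)^2\to0$ implies $\epsilon_*=o(1/\log n)$. It also removes the requirement that each forest converge faster than $n^{-1/2}$. One forest may converge arbitrarily slowly as long as $nB_1B_2\to0$.

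\subsection{Optimality analysis}

An experiment consists of a data distribution, an auxiliary element $\mathcal X_0$, and two prediction rules. Let $\mathcal P=\mathcal P(n,B_1,B_2)$ be the class of experiments in which feature $j$ is null and Conditions~\ref{c1}--\ref{c3} hold with $D=16$. The size of the training sample is unrestricted.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following statements hold for all $n\ge n_0$ and $B_1,B_2\in[0,1]$.

\textnormal{(a)} We have
\[
\sup_{\mathcal P}\,\sup_{t\ge0}\big|\PP(|\Fj|>t)-2\Phi(-t)\big|\ge c\{1\wedge\Delta(0)\}.
\]

\textnormal{(b)} If $B_1B_2\ge n^{-2}$, then for each $1\le t\le n^{1/5}$,
\[
\sup_{\mathcal P}\PP(|\Fj|>t)\ge2\Phi(-t)+c\{1\wedge\Delta(t)\}.
\]

\textnormal{(c)} If $B_1B_2\ge n^{-2}$ and $0\le\epsilon\le c(1\wedge\epsilon_*)$, then $\sup_{\mathcal P}\E(e_j)>1$.

When $B_1=B_2$, parts \textnormal{(b)} and \textnormal{(c)} remain true if $\mathcal P$ is restricted to experiments that satisfy the conditions of \citet{fact} and in which both predictors are regression trees grown on an independent training sample.
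\end{theorem}

The worst-case Berry--Esseen error of FACT, and hence of the GCM, is therefore of exact order
\[
1\wedge\big(n^{-1/2}+\sqrt{nB_1B_2}+B_1+B_2\big).
\]
When $B_1B_2\ge n^{-2}$, the e-value changes from invalid to valid at $\epsilon\asymp\epsilon_*$. In particular, the choice $\epsilon=0$ is not valid over $\mathcal P$. The last assertion of Theorem~\ref{thm:lower} shows that, for $B_1=B_2\ge1/n$, data reuse costs at most a constant factor in the worst-case size error.

The restriction $B_1B_2\ge n^{-2}$ says that the geometric mean of the two errors is no smaller than the parametric rate of the fold. If it fails, a larger fold would reduce $\rho$ at the same $B_1,B_2$, and we claim optimality only in the uniform sense of part (a). The lower bounds describe what Conditions~\ref{c1}--\ref{c3} can guarantee, so a particular forest on a particular model may do better. For very unequal $B_1$ and $B_2$, our example uses an artificial predictor. We have not optimized the constants, and the results give the order of $\epsilon$ rather than a numerical choice.

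\subsection{Power and large-scale multiple inference}

The e-BH procedure of \citet{wang} controls the false discovery rate (FDR) at level $\alpha$ for arbitrarily dependent e-values. It selects every feature whose e-value is at least $p/\alpha$, and a lone discovery needs a value this large. For large $p$, this is beyond the ceiling of order $\epsilon_*^{-1/2}$. The standard device of multiplying independent e-values \citep{vovk} removes the obstacle.

Divide the data into $M$ independent batches, each with its own forests and its own inference fold of size $n$. Let $e_{j,m}$ be the e-value \eqref{eq:fact} from batch $m$ with $\epsilon=1/256$, and set $E_j=\prod_{m=1}^M\{(1+e_{j,m})/2\}$. Following \citet{fact}, we measure the signal of feature $j$ by $\kappa_j=\E(\zeta_1\xi_1)$.

\begin{proposition}\label{prop:fdr}
Let Conditions~\ref{c1}--\ref{c3} hold for every feature in every batch. There are $c,C>0$, depending only on $D$, such that if $\Delta(0)\le c$, then e-BH applied to $E_1,\dots,E_p$ has FDR at most $\alpha$. If, in addition, the forests are trained on independent samples and $M\ge\log_2(p/\alpha)$, then with probability at least $1-\alpha^2/p$ it selects all features with $|\kappa_j|\ge Cn^{-1/2}$.
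\end{proposition}

Thus validity and power hold for one and the same statistic. With $M=\lceil\log_2(p/\alpha)\rceil$, the detectable signal is of order $\{\log(p/\alpha)/(nM)\}^{1/2}$, where $nM$ is the total number of inference observations. The price is that $B_1,B_2$ now refer to forests trained on a single batch.

\newpage
\appendix
\numberwithin{equation}{section}

\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent Section~\ref{app:A} proves the two theorems. Section~\ref{app:B} proves the proposition and two lemmas, and the lemmas do not depend on Section~\ref{app:A}. The letters $c,C$ denote positive constants that depend only on $D$ and may differ between occurrences. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\circ$ for the coordinatewise product, and $[n]=\{1,\dots,n\}$. A random variable is called \emph{regular} if it has mean zero, variance in $[1/D,D]$, and fourth moment at most $2D^3$. The constant $\delta\in(0,1)$ is that of Lemma~\ref{lem:reg}, and $\eta=\delta^2/14$.

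\section{Proofs of Theorems \ref{thm:upper}--\ref{thm:lower}}\label{app:A}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The statistic and the conditions are symmetric in the two regressions, so we may assume $B_2\le B_1$. Then
\begin{equation}\label{eq:small}
\sqrt{B_2}\le(B_1B_2)^{1/4}=(n^{-1/2}\beta)^{1/2}\le\rho .
\end{equation}
This inequality lets us treat the more accurate forest as a perturbation. We deal with the other forest by conditioning.

Let $a_i=m_1(Z_i)-\widehat Y_i$, $b_i=m_2(Z_i)-\widehat X_i$, $u=\zeta+a$, $v=\xi+b$, and $\tau_i^2=\E(\xi_i^2\mid Z_i)$. Thus $d=u\circ v$. Define
\[
S=\langle u,v\rangle,\quad V=\|u\circ v\|,\quad S_1=\langle u,\xi\rangle,\quad
\sigma^2=\sum_i u_i^2\tau_i^2,\quad S_0=\langle\zeta,\xi\rangle .
\]
Under the null, the $2n$ variables $Y_i,X_{ij}$ are independent given $\mathcal G$. Given $\mathcal F_1$, the vectors $a,u$ are therefore fixed, and the $\xi_i$ are independent and centered with variances $\tau_i^2$. The symmetric statement holds given $\mathcal F_2$. Hence
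\begin{equation}\label{eq:mom}
\begin{gathered}
\E\langle a,\xi\rangle^2=\E\|a\circ\xi\|^2\le DnB_1,\qquad
\E\langle\zeta,b\rangle^2=\E\|\zeta\circ b\|^2\le DnB_2,\\
\E(\|a\|\|b\|)\le n\sqrt{B_1B_2}=\sqrt n\,\beta .
\end{gathered}
\end{equation}
Moreover, $\E(\zeta_i^4\xi_i^4\mid Z_i)=\E(\zeta_i^4\mid Z_i)\E(\xi_i^4\mid Z_i)$, and each factor is at least $D^{-2}$. It follows that $\E\zeta_i^4,\E\xi_i^4\le D^3$. Call index $i$ \emph{good} if $\E(\zeta_i^4\xi_i^4\mid Z_i)\le2D$. The indices are good independently, each with probability at least $1/2$. At a good index, $\zeta_i$ and $\xi_i$ are regular given $\mathcal G$.

Fix $t\ge0$ and put $w=1+t$. Steps 1--5 show that
\begin{equation}\label{eq:self}
|\PP(S>tV)-\Phi(-t)|\le C\Delta(t).
\end{equation}

\medskip\noindent\emph{Step 1: a typical event.}
Let $C_0=\sqrt{2D}$ and $c_0=\delta^3/\sqrt{8D}$. Let $\Omega_0$ be the event on which
\begin{gather}
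\|a\|\vee\|b\|\le\eta\sqrt n,\qquad
|\langle a,\xi\rangle|\vee|\langle\zeta,b\rangle|\le\sqrt n,\qquad
\|a\|\|b\|\le c_0w\sqrt n/2,\label{eq:o1}\\
\|\zeta\|\vee\|\xi\|\vee\|\zeta\circ\xi\|\le C_0\sqrt n,\label{eq:o2}\\
V\wedge\sigma\ge c_0\sqrt n.\label{eq:o3}
\end{gather}
By Conditions~\ref{c1}--\ref{c2}, \eqref{eq:mom} and Markov's inequality, \eqref{eq:o1} fails with probability at most $C(B_1+B_2+\beta/w)$. By Chebyshev's inequality, \eqref{eq:o2} fails with probability at most $C/n$.

By Lemma~\ref{lem:reg}, the independent events $\{|\zeta_i|\wedge|\xi_i|\ge2\delta\}$ each have probability at least $\delta^2/2$. By Hoeffding's inequality, at least $\delta^2n/4$ of them occur, except with probability $\exp(-cn)$. Under \eqref{eq:o1}, at most $2\eta^2n/\delta^2\le\delta^2n/8$ indices have $|a_i|\vee|b_i|>\delta$. This leaves at least $\delta^2n/8$ indices with $|u_i|\wedge|v_i|\ge\delta$, which gives \eqref{eq:o3}. Therefore
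\begin{equation}\label{eq:omega}
\PP(\Omega_0^c)\le C\Delta(t).
\end{equation}

\medskip\noindent\emph{Step 2: Gaussian approximation of $S_1/\sigma$.}
Let $W_i$ be independent and centered with $\sum_i\E W_i^2=1$. The nonuniform Berry--Esseen inequality in \citet{cs01} states that, with an absolute constant $C$,
\[
\Big|\PP\Big(\sum_iW_i>t\Big)-\Phi(-t)\Big|\le C\sum_i\left\{\frac{\E W_i^2\one_{|W_i|>w}}{w^2}+\frac{\E|W_i|^3\one_{|W_i|\le w}}{w^3}\right\}.
\]
The right side is at most $Cw^{-2}\sum_i\E(W_i^2\wedge|W_i|^3)$. We apply this given $\mathcal F_1$, on the $\mathcal F_1$-measurable event $\{\sigma\ge c_0\sqrt n\}$, with $W_i=u_i\xi_i/\sigma$. Since $|u_i|\le2(|a_i|\vee|\zeta_i|)$, on that event
\[
W_i^2\wedge|W_i|^3\le C\big(n^{-1}a_i^2\xi_i^2+n^{-3/2}|\zeta_i\xi_i|^3\big).
\]
Taking expectations gives
\begin{equation}\label{eq:linear}
|\PP(S_1>t\sigma)-\Phi(-t)|\le Cw^{-2}(B_1+n^{-1/2})+\PP(\Omega_0^c)\le C\Delta(t).
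\end{equation}
Let $\mathcal D$ be the event that $\Omega_0$ occurs and exactly one of the inequalities $S>tV$ and $S_1>t\sigma$ holds. By \eqref{eq:omega} and \eqref{eq:linear}, the bound \eqref{eq:self} will follow from $\PP(\mathcal D)\le C\Delta(t)$.

\medskip\noindent\emph{Step 3: reduction to three random blocks.}
For $I\subset[n]$, let $S_0(I)=\sum_{i\in I}\zeta_i\xi_i$ and
\[
Q(I)=\Big|\sum_{i\in I}\zeta_ib_i\Big|+\Big(\sum_{i\in I}\zeta_i^2b_i^2\Big)^{1/2},\qquad
R(I)=\frac1{c_0\sqrt n}\Big|\sum_{i\in I}u_i^2(\xi_i^2-\tau_i^2)\Big|.
\]
Both $Q$ and $R$ are subadditive over disjoint sets. We have $S-S_1=\langle\zeta,b\rangle+\langle a,b\rangle$, and on $\Omega_0$,
\[
|V-\sigma|\le\|\zeta\circ b\|+\|a\circ b\|+\sigma^{-1}\big|\|u\circ\xi\|^2-\sigma^2\big|.
\]
Since $\|a\circ b\|\le\|a\|\|b\|$, it follows that on $\mathcal D$,
\begin{equation}\label{eq:window}
|S_1-t\sigma|\le|S-S_1|+t|V-\sigma|\le w\{\|a\|\|b\|+Q([n])+R([n])\}.
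\end{equation}
On $\mathcal D$ we also have $S\vee S_1\ge c_0t\sqrt n$. By \eqref{eq:o1}, both $S$ and $S_1$ are within $(2+c_0w/2)\sqrt n$ of $S_0$. As $c_0\le1$, we get
\begin{equation}\label{eq:large}
S_0\ge(c_0w/2-3)\sqrt n\quad\text{on }\mathcal D.
\end{equation}

Now assign the indices to blocks $I_1,I_2,I_3$ uniformly at random, independently of each other and of everything else. Write $Q_1=Q(I_1)$ and $R_1=R(I_1)$. Condition on the fold and $\mathcal X_0$, at an outcome in $\mathcal D$. By symmetry and subadditivity,
\[
Q([n])+R([n])\le3(Q_1+R_1)
\]
with probability at least $1/3$. The variable $S_0(I_2)$ has mean $S_0/3$ and variance $\frac29\|\zeta\circ\xi\|^2\le\frac29C_0^2n$. Hence $S_0(I_2)\ge S_0/3-2C_0\sqrt n$ with probability at least $17/18$. Both events thus occur with probability greater than $1/4$. By \eqref{eq:large}, the second gives $n^{-1/2}S_0(I_2)\ge c_0w/6-1-2C_0$. Together with \eqref{eq:o2}, it therefore implies the event
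\[
\mathcal N=\Big\{1+n^{-1/2}|S_0(I_2)|\ge c_1w,\quad\sum_{i\in I_2}\zeta_i^2\le C_0^2n,\quad\sum_{i\in I_2}\xi_i^2\le C_0^2n\Big\},
\]
where $c_1=c_0/\{6(1+2C_0)\}$. In view of \eqref{eq:window},
\begin{equation}\label{eq:blocks}
\PP(\mathcal D)\le4\,\PP\Big(\mathcal N,\ \|a\|\le\eta\sqrt n,\ |S_1-t\sigma|\le3w\{\|a\|\|b\|+Q_1+R_1\}\Big).
\end{equation}
Block $I_2$ will supply the decay in $t$, and block $I_3$ the anti-concentration.

\medskip\noindent\emph{Step 4: moments on $\mathcal N$.}
Condition on $\mathcal F_1$, the partition, and $(\xi_i)_{i\in I_1}$. This fixes $a$ and $R_1$, while $S_0(I_2)$ remains centered with variance at most $D\sum_{i\in I_2}\zeta_i^2$. If this last sum exceeds $C_0^2n$, then $\mathcal N$ cannot occur. Otherwise, Markov's inequality bounds the conditional probability of $\mathcal N$ by $(2+2DC_0^2)/(c_1w)^2$. The same bound holds given $\mathcal F_2$, the partition, and $(\zeta_i)_{i\in I_1}$, and this conditioning fixes $b$ and $Q_1$.

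As in \eqref{eq:mom}, $\E Q_1^2\le4DnB_2$. To bound $R_1$, we split its sum according to the $\mathcal F_1$-measurable set $J=\{i:|a_i|\le|\zeta_i|\}$. On $J$ we use the conditional variance and $u_i^4\le16\zeta_i^4$. Off $J$ we use the triangle inequality and $u_i^2\le4a_i^2$. This gives
\[
c_0\sqrt n\,\E R_1\le\Big(16\sum_i\E\zeta_i^4\xi_i^4\Big)^{1/2}+8\sum_i\E a_i^2\tau_i^2\le4\sqrt{Dn}+8DnB_1 .
\]
Combining these bounds, we obtain
\begin{equation}\label{eq:onN}
\begin{gathered}
\PP(\mathcal N)\le\frac C{w^2},\qquad
\E(\one_{\mathcal N}\|a\|^2)\le\frac{CnB_1}{w^2},\qquad
\E(\one_{\mathcal N}R_1)\le\frac{C(1+\sqrt nB_1)}{w^2},\\
\E\{\one_{\mathcal N}(\|b\|^2+Q_1^2)\}\le\frac{CnB_2}{w^2}.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 5: anti-concentration.}
Let $\mathcal H$ be generated by $\mathcal G$, the partition, and $(Y_i,X_{ij})_{i\notin I_3}$, and write $\E_{\mathcal H}$ for the conditional expectation. Note that $\mathcal N\in\mathcal H$. Outside an event in $\mathcal H$ of probability at most $\exp(-cn)$, block $I_3$ contains at least $n/12$ good indices.

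Given $\mathcal H$, the variables $Y_i,X_{ij}$ with $i\in I_3$ are independent, with the same laws as given $\mathcal G$. The quantities $a$, $R_1$ and $x=t\sigma-\sum_{i\notin I_3}u_i\xi_i$ are functions of $(Y_i)_{i\in I_3}$. The quantities $b$ and $Q_1$ are functions of $(X_{ij})_{i\in I_3}$. Also,
\[
S_1-t\sigma=\sum_{i\in I_3}(\zeta_i+a_i)\xi_i-x .
\]
We may therefore apply Lemma~\ref{lem:anti} conditionally on $\mathcal H$, with $I=I_3$ and with $(h_1,h_2)$ equal in turn to $(9w\|a\|,\|b\|)$, $(9w,Q_1)$ and $(9wR_1,1)$. A union bound in \eqref{eq:blocks} yields
\[
\PP(\mathcal D)\le4\exp(-cn)+\frac C{\sqrt n}\,\E\Big[\one_{\mathcal N}\Big\{1+w(\E_{\mathcal H}\|a\|)(\E_{\mathcal H}\|b\|^2)^{1/2}+w(\E_{\mathcal H}Q_1^2)^{1/2}+w\E_{\mathcal H}R_1\Big\}\Big].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:onN},
\begin{align*}
\PP(\mathcal D)&\le\frac Cn+\frac C{w\sqrt n}\big(1+n\sqrt{B_1B_2}+\sqrt{nB_2}+\sqrt nB_1\big)\\
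&=\frac Cn+\frac Cw\big(\rho+\sqrt{B_2}+B_1\big).
\end{align*}
This is at most $C\Delta(t)$ by \eqref{eq:small}, and \eqref{eq:self} follows.

\medskip\noindent\emph{Step 6: proof of part (a).}
Since $\sum_i(d_i-\bar d)^2=V^2-S^2/n$, our conventions give
\begin{equation}\label{eq:student}
\{\Fj>t\}=\{S>t_nV\},\qquad t_n=t(1+t^2/n)^{-1/2}.
\end{equation}
If $t\le\sqrt n$, then $t_n\ge t/\sqrt2$ and $0\le t-t_n\le t^3/(2n)$. If $t>\sqrt n$, then $t\ge t_n\ge\sqrt{n/2}$. In both cases $|\Phi(-t_n)-\Phi(-t)|\le C/n$ and $(1+t_n)^{-1}\le C(w^{-1}+n^{-1/2})$. Because $\rho n^{-1/2}=n^{-1}+\sqrt{B_1B_2}$, it follows that $\Delta(t_n)\le C\Delta(t)$. Applying \eqref{eq:self} at $t_n$ bounds the first term in \eqref{eq:main}. Changing the signs of $g_1$ and the $\widehat Y_i$ bounds the second.

\medskip\noindent\emph{Step 7: proof of part (b).}
Let $\ell(z)=\sqrt{\log(3/z)}$ and $r=B_1+B_2+1/n$. If $z=2\Phi(-t)$ with $t\ge0$, the Gaussian tail bounds show that $(1+t)/\ell(z)$ lies between two positive absolute constants. Part (a) thus gives $|\PP(P_j<z)-z|\le C\{\rho/\ell(z)+r\}$ for $0<z\le1$. By Tonelli's theorem,
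\[
\E(e_j)=\frac12\int_\epsilon^1z^{-3/2}\,\PP(P_j<z)\,dz,\qquad\text{while}\qquad
\frac12\int_\epsilon^1z^{-1/2}\,dz=1-\sqrt\epsilon .
\]
Splitting the range at $\sqrt\epsilon$ shows that
\[
\int_\epsilon^1\frac{z^{-3/2}}{\ell(z)}\,dz\le\frac{2\sqrt2}{\sqrt\epsilon\,\ell(\epsilon)}+2\epsilon^{-1/4}\le\frac C{\sqrt\epsilon\,\ell(\epsilon)},
\]
and \eqref{eq:evalue} follows.

Now fix the constant $C$ in \eqref{eq:evalue}. Then $\E(e_j)\le1$ once $Cr\le\epsilon/2$ and $C\rho/\ell(\epsilon)\le\epsilon/2$. Suppose that $\epsilon\ge C'\epsilon_*$. The first requirement holds for large $C'$, because $\epsilon_*\ge B_1+B_2+\{n\log(3+\sqrt n)\}^{-1/2}\ge cr$. The second is immediate if $\epsilon\ge2C\rho$. If $\epsilon<2C\rho$, then
\[
\log(3+1/\rho)\le\log\{(3+2C)/\epsilon\}\le\log(3+2C)\,\ell(\epsilon)^2 .
\]
Hence $\rho/\ell(\epsilon)\le\sqrt{\log(3+2C)}\,\epsilon_*$, and the second requirement again holds for large $C'$. The assertion on $\textnormal{FACT}_j$ follows by averaging. \qed

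\subsection{Proof of Theorem \ref{thm:lower}}

We use two features $(X,Z)$, test the first, and take identity transformations. All constants in this proof are absolute. Fix $1\le t\le n^{1/5}$ and set $\epsilon=2\Phi(-t)$. Let $\Fj^0$ and $e_j^0$ be computed with the exact regression functions.

We construct two mixtures. In each, the statistic equals $\Fj^0$ on an event of probability $1-q$ that is independent of the fold. On the complementary event, it exceeds $t$ with conditional probability at least $7/8$. We shall also check that, for some $0\le\nu\le q/8$,
\begin{equation}\label{eq:oracle}
\PP(|\Fj^0|>t)\ge2\Phi(-t)-\nu,\qquad \E(e_j^0)\ge1-\sqrt\epsilon-\nu/\sqrt\epsilon .
\end{equation}
Since $2\Phi(-1)<0.32$ and $e_j=\epsilon^{-1/2}-1$ on $\{|\Fj|>t\}$, such a mixture satisfies
\begin{align}
\PP(|\Fj|>t)&\ge2\Phi(-t)+0.4q,\label{eq:mix1}\\
\E(e_j)&\ge1-\sqrt\epsilon-2q+\frac{3q}{4\sqrt\epsilon}\ge1+\frac{q/2-\epsilon}{\sqrt\epsilon},\label{eq:mix2}
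\end{align}
where the last inequality requires $\epsilon\le1/64$.

\medskip\noindent\emph{Example 1: trees that occasionally cannot split.}
Suppose that $B_1B_2>0$, and put
\[
q=10^{-4}\min\Big\{1,\ \frac\beta t,\ \frac{n(B_1\wedge B_2)}{t^2}\Big\},\qquad
\theta_k=\min\Big\{\frac12,\sqrt{B_k/q}\Big\},\quad k=1,2.
\]
Checking the four possible values of $\theta_1\theta_2$ shows that $\sqrt n\,\theta_1\theta_2\ge50t$ for $n\ge n_0$. Let $Z\sim\textnormal{Bernoulli}(\pi)$, $\zeta\sim N(0,1)$, and $\xi$ uniform on $\{-1/4,1/4\}$ be independent, and set
\[
Y=\theta_1Z+\zeta,\qquad X=\theta_2Z+1/4+\xi\in[0,1].
\]
This model satisfies Condition~\ref{c3} with $D=16$, and also Condition 3 of \citet{fact}.

On an independent training sample of size $N$, fit both regressions by a tree with minimum leaf size $N/4$. The tree splits on $Z$ if both values of $Z$ occur at least $N/4$ times, and otherwise it predicts the sample mean. The probability of no split is continuous in $\pi$, equals one at $\pi=0$, and tends to zero with $N$ at $\pi=1/2$. For large $N$ we can thus choose $\pi=\pi_N\in(0,1/2)$ to make it equal to $q$. The law of large numbers forces $\pi_N\to1/4$.

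The split event contributes at most $4/N$ to the risk of the $k$th tree, and its complement contributes at most $q\theta_k^2/4+2/N$. The risk is therefore at most $B_k$ for large $N$, and the experiment belongs to $\mathcal P$.

Let $N\to\infty$ with $n$ fixed. The vector $d$ converges in law to a mixture. With probability $1-q$ its coordinates are $\zeta_i\xi_i$, and with probability $q$ they are
\[
\{\zeta_i+\theta_1(Z_i-1/4)\}\{\xi_i+\theta_2(Z_i-1/4)\},\qquad Z_i\sim\textnormal{Bernoulli}(1/4).
\]
In the second case they are i.i.d., with mean $3\theta_1\theta_2/16$ and second moment at most one. By the inequalities of Markov and Chebyshev, with probability at least $7/8$ we have $V\le4\sqrt n$ and $S\ge(9t-4)\sqrt n>tV$. Then $\Fj>t$ by \eqref{eq:student}.

In the first case the coordinates are i.i.d. centered Gaussian. For every $s\ge0$, Jensen's inequality gives
\[
\PP(|\Fj^0|>s)=2\E\Phi\big(-s\sqrt{\chi^2_{n-1}/n}\,\big)\ge2\Phi(-s).
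\]
Hence \eqref{eq:oracle} holds with $\nu=0$, and the limit satisfies \eqref{eq:mix1}--\eqref{eq:mix2}. By \eqref{eq:student}, the sets $\{d:|\Fj|>s\}$ are open, so $e_j$ is a nonnegative lower semicontinuous function of $d$. The portmanteau theorem shows that \eqref{eq:mix1}--\eqref{eq:mix2} also hold for the suprema over these tree experiments.

\medskip\noindent\emph{Example 2: a predictor that occasionally interpolates.}
By symmetry, assume that $\bar B=B_2$. Let $q=\bar B$ and $\theta=n^{-1/2}$. Take $Z\sim\textnormal{Bernoulli}(\theta)$. Given $Z=0$, let $Y$ be uniform on $\{-1,1\}$. Given $Z=1$, let $Y=(\theta-W)/\sqrt{\theta(1-\theta)}$ with $W\sim\textnormal{Bernoulli}(\theta)$. Let $X$ be uniform on $\{-1/2,1/2\}$ and independent of $(Y,Z)$. Both regression functions vanish, $\E(Y^2\mid Z)=1$, and $\E Y^4\le1+(1-\theta)^{-1}\le3$. So Condition~\ref{c3} holds with $D=16$.

Let $k=\lfloor t^2\rfloor+1$, and let $J$ consist of the first $k$ indices with $Z_i=1$, or of all such indices if there are fewer. Set $\widehat Y_i=0$. Toss one coin with success probability $q$, recorded in $\mathcal X_0$. On failure, set $\widehat X_i=0$ for all $i$. On success, set $\widehat X_i=X_i-\frac12\one_{i\in J}$. Since $|\widehat X_i|\le1$, Conditions~\ref{c1}--\ref{c2} hold.

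We have $k\le n^{2/5}+1$, so $k=o(n\theta)$ and $k\theta=o(1)$. For $n\ge n_0$, it follows that with probability at least $7/8$, the set $J$ has $k$ elements and $W_i=0$ for all $i\in J$. If the coin also succeeds, then $d$ has $k$ equal positive coordinates and is zero elsewhere. In that case $S/V=\sqrt k>t$, and so $\Fj>t$.

Theorem~\ref{thm:upper} with $B_1=B_2=0$ gives \eqref{eq:oracle} with $\nu=C_1n^{-1/2}/t$, for an absolute constant $C_1\ge1$. Therefore \eqref{eq:mix1}--\eqref{eq:mix2} hold in this example whenever $\bar B\ge8C_1n^{-1/2}/t$.

\medskip\noindent\emph{Proof of part (b).}
Here $\beta\ge n^{-1/2}$, so $\Delta(t)\le3\beta/t+2\bar B$. If $\bar B\ge8C_1\beta/t$, we use Example 2, for which $q\ge\Delta(t)/3$. Otherwise we use Example 1. In that case $\Delta(t)\le C\beta/t$ and
\[
\frac{n(B_1\wedge B_2)}{t^2}=\frac{(\beta/t)^2}{\bar B}\ge\frac\beta{8C_1t}.
\]
In either case,
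\begin{equation}\label{eq:q}
q\ge c\{1\wedge\Delta(t)\},
\end{equation}
and \eqref{eq:mix1} proves part (b).

\medskip\noindent\emph{Proof of part (c).}
Let $\epsilon=\gamma(1\wedge\epsilon_*)$, where $\gamma\le1/64$ is a positive constant to be chosen, and define $t$ by $2\Phi(-t)=\epsilon$. Since $\epsilon_*\ge B_1+B_2\ge2/n$, we have $1\le t\le n^{1/5}$ for $n\ge n_0(\gamma)$. Since $1\wedge\epsilon_*\ge(3+1/\rho)^{-2}$,
\[
(1+t)^2\le C\log(3/\epsilon)\le C\log(3/\gamma)\log(3+1/\rho).
\]
By \eqref{eq:q}, $q\ge c(1\wedge\epsilon_*)/\sqrt{\log(3/\gamma)}$, with $c$ independent of $\gamma$. This exceeds $2\epsilon$ if $\gamma$ is small enough, and then \eqref{eq:mix2} gives $\sup_{\mathcal P}\E(e_j)>1$. Decreasing $\epsilon$ can only increase $e_j$, so part (c) follows.

If $B_1=B_2$, then $\beta/t=\sqrt n\bar B/t\ge\bar B$, and parts (b) and (c) use only Example 1. This proves the last assertion of the theorem.

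\medskip\noindent\emph{Proof of part (a).}
If $\beta\ge n^{-1/2}$, apply part (b) with $t=1$. If $\beta<n^{-1/2}$ and $\bar B\ge8C_1n^{-1/2}$, then $\Delta(0)\le3\bar B$, and we apply Example 2 with $t=1$. In the remaining case, $\Delta(0)\le Cn^{-1/2}$. Take $X,Y,Z$ to be independent random signs and use the exact regression functions. Then $S$ is a simple random walk at time $n$ and $V=\sqrt n$, so $|\Fj|$ has a finite atom of mass at least $cn^{-1/2}$. Its distribution function is at uniform distance at least half this mass from every continuous function. \qed

\section{Proofs of Proposition \ref{prop:fdr} and two key lemmas}\label{app:B}

\subsection{Proof of Proposition \ref{prop:fdr}}

Since $\epsilon_*\le\Delta(0)$, Theorem~\ref{thm:upper}(b) gives $\E(e_{j,m})\le1$ for each null $j$ if $c$ is small. By independence of the batches, $\E(E_j)\le1$. The FDR bound is then the e-BH theorem of \citet{wang}.

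For one batch, we use the first-moment argument from the proof of Theorem 2 in \citet{fact}, in the notation of Section~\ref{app:upper}. With independent training samples, $a$ and $b$ are $\mathcal G$-measurable, so \eqref{eq:mom} holds without the null hypothesis. Expanding $u\circ v$ into its four terms gives $\E|S-n\kappa_j|+\E V\le C\sqrt n$. By \eqref{eq:student} and Markov's inequality,
\[
\PP(|\Fj|\le3)\le\PP(n|\kappa_j|\le|S-n\kappa_j|+3V)\le\frac C{\sqrt n|\kappa_j|}\le\frac1{64},
\]
provided that $\sqrt n|\kappa_j|$ exceeds a large constant.

Each factor of $E_j$ is at least $1/2$. It equals $8$ when $|\Fj|>3$, because $2\Phi(-3)<1/256$. The probability that at least half of the batches have $|\Fj|\le3$ is at most $2^M64^{-M/2}=4^{-M}$. Outside this event, $E_j\ge2^M\ge p/\alpha$, and feature $j$ is selected. A union bound gives total failure probability at most $p4^{-M}\le\alpha^2/p$. \qed

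\subsection{Lemma \ref{lem:reg} and its proof}

\begin{lemma}\label{lem:reg}
There is $\delta\in(0,1)$, depending only on $D$, such that every regular $W$ with an independent copy $W'$ satisfies
\[
\PP(|W|\ge2\delta)\ge\delta,\qquad\PP(2\delta\le|W-W'|\le1/\delta)\ge\delta,
\]
and $|\E\exp(\ii sW)|\le\exp(-\delta s^2)$ for $|s|\le\delta$.
\end{lemma}

\begin{proof}
For $U=W$ or $U=W-W'$, we have $1/D\le\E U^2\le2D$ and $\E U^4\le32D^3$. The Paley--Zygmund inequality gives $\PP\{U^2\ge1/(2D)\}\ge1/(128D^5)$, while $\PP(|U|>1/\delta)\le2D\delta^2$. For $s^2\le1/D$, Taylor's theorem gives
\[
|\E\exp(\ii sW)|\le1-s^2/(2D)+(2D^3)^{3/4}|s|^3/6 .
\]
All three claims follow for small $\delta$.
\end{proof}

\subsection{Lemma \ref{lem:anti} and its proof}

In the next lemma, $a$, $x$ and $h_1$ may depend on $\zeta$ in an arbitrary way, and $h_2$ may depend on $\xi$ in an arbitrary way. This is why the forests need not be stable.

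\begin{lemma}\label{lem:anti}
Let $I\subset[n]$. Let $\zeta,a,\xi\in\mathbb R^I$, $x\in\mathbb R$ and $h_1,h_2\ge0$ be random, with $\E h_1$ and $\E h_2^2$ finite, and let $(\zeta,a,x,h_1)$ be independent of $(\xi,h_2)$. Suppose that each of $\zeta$ and $\xi$ has independent coordinates, and that $\zeta_i$ and $\xi_i$ are both regular for at least $n/12$ indices $i$. Then, with $\eta=\delta^2/14$,
\[
\PP\big(\|a\|\le\eta\sqrt n,\ |\langle\zeta+a,\xi\rangle-x|\le h_1h_2\big)\le\frac C{\sqrt n}\big\{1+(\E h_1)(\E h_2^2)^{1/2}\big\}.
\]
\end{lemma}

\begin{proof}
Write $u=\zeta+a$ and $T=\langle u,\xi\rangle-x$. Let $A\subset\{\|a\|\le\eta\sqrt n\}$ be an event determined by $(\zeta,a,x,h_1)$, and put
\[
\psi_s=\E\{\one_A\exp(\ii sT)\mid\xi,h_2\}.
\]
We first bound $\E|\psi_s|^2$. Let primes denote a copy of $(\zeta,a,x,h_1)$ that is independent of everything else, and let $\varphi_i$ be the characteristic function of $\xi_i$. Expanding the square and integrating over $\xi$ first, we get
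\begin{equation}\label{eq:replica}
\E|\psi_s|^2\le\E\Big[\one_A\one_{A'}\prod_{i\in I}\big|\varphi_i\{s(u_i-u_i')\}\big|\Big].
\end{equation}
By Lemma~\ref{lem:reg} and Hoeffding's inequality, except with probability $\exp(-cn)$, at least $\delta n/24$ of the regular indices satisfy $2\delta\le|\zeta_i-\zeta_i'|\le1/\delta$. On $A\cap A'$, at most $4\eta^2n/\delta^2\le\delta n/48$ indices have $|a_i-a_i'|>\delta$. This leaves at least $\delta n/48$ regular indices with $\delta\le|u_i-u_i'|\le2/\delta$. Let $s_0=\delta^2/2$. For $|s|\le s_0$, each of these indices contributes a factor at most $\exp(-\delta^3s^2)$ to \eqref{eq:replica}, by Lemma~\ref{lem:reg}. Hence
\begin{equation}\label{eq:psi}
(\E|\psi_s|^2)^{1/2}\le\PP(A)\exp(-cns^2)+\exp(-cn),\qquad|s|\le s_0 .
\end{equation}

Next, for $h>0$, the Fej\'er kernel satisfies
\[
h\int(1-h|s|)_+\exp(\ii sy)\,ds=\left\{\frac{\sin(y/2h)}{y/2h}\right\}^2\ge\frac12\one_{|y|\le h}.
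\]
Let $h\ge1/s_0$ be any square-integrable function of $(\xi,h_2)$. Fubini's theorem, the Cauchy--Schwarz inequality and \eqref{eq:psi} give
\begin{equation}\label{eq:fejer}
\PP(A,\ |T|\le h)\le2\int_{-s_0}^{s_0}\E(h|\psi_s|)\,ds\le C(\E h^2)^{1/2}\left\{\frac{\PP(A)}{\sqrt n}+\exp(-cn)\right\}.
\end{equation}

It remains to include $h_1$. If $h_2=0$ almost surely, replace $(h_1,h_2)$ by $(0,1)$. Otherwise, move a constant factor from $h_2$ to $h_1$. We may thus assume that $\E h_2^2=1$. Let $k_*=\lceil\log_2\sqrt n\,\rceil$. Within $\{\|a\|\le\eta\sqrt n\}$, let $A_0$ be the event $h_1\le1$, and let $A_k$ be the event $2^{k-1}<h_1\le2^k$ for $1\le k\le k_*$. Apply \eqref{eq:fejer} to $A_k$ with $h=1/s_0+2^kh_2$. The probability in the lemma is then at most
\[
\PP(h_1>\sqrt n)+C\sum_{k=0}^{k_*}2^k\left\{\frac{\PP(A_k)}{\sqrt n}+\exp(-cn)\right\}
\le\frac{C(1+\E h_1)}{\sqrt n}+C\sqrt n\exp(-cn).
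\]
Here we used Markov's inequality and $\sum_k2^k\PP(A_k)\le1+2\E h_1$. The last term is at most $Cn^{-1/2}$, which proves the lemma.
\end{proof}

\end{document}
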